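# The optimal stability of node colorings on every graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CLIP network strengthens message passing by giving different colors to nodes with identical attributes. We observe that this does not give a universal representation when attributes are continuous, whereas giving different colors to all nodes does. On a graph with symmetries, such colors must be read from the attributes, so noise can change them. We determine how rarely this can be made to happen. For every graph, uniform attributes of any dimension $m\ge5$ and every noise level, we find the least probability of a color change up to absolute constants. It is given by a convex program in the orders of subgroups of the automorphism group. The proof uses a new estimate of the number of symmetries that survive a random coloring.

## 1 Introduction

Message passing neural networks (MPNNs) cannot distinguish all graphs (Xu et al., 2019), and a common remedy is to add identifiers to the nodes. CLIP (Dasoulas et al., 2019) does this economically. It colors only to separate identical attributes, so it needs a single coloring when the attributes are distinct.

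We show below that universality requires more, because nearly identical attributes also matter. One can still use a single coloring for almost every input, provided that it gives every node its own color. However, an equivariant coloring can separate symmetric nodes only through their attributes, and it must then jump somewhere. This leads to our question: *on a given graph, how stable under attribute noise can the colors be?*

We make three contributions: 1) we give a counterexample to the universality of CLIP, and a repair; 2) we determine the optimal stability of the repaired colorings on every graph; 3) for every permutation group, we estimate the expected number of elements preserving a random coloring, within a constant factor per point.

Section 2 reviews earlier work, and Section 3 gives the counterexample. Section 4 states the main results, which Section 5 evaluates on examples. All proofs are in the appendices.

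## 2 Related works

Earlier work falls into three groups.

1) *Canonicalization.* Continuous canonical orderings of point clouds do not exist in dimension two or more (Zhang et al., 2020; Dym et al., 2024). Aslan et al. (2023) construct fundamental domains for arbitrary permutation groups. Sverdlov et al. (2026) compare orderings through covering numbers, and Sanchez et al. (2026) measure experimentally how often noise flips a canonical form. To our knowledge, the optimal probability of a change was not known for general groups.

2) *Foams.* Following Raz (2008), Kindler et al. (2008) built fundamental domains of $\mathbb Z^d$ with surface area $O(\sqrt d)$. Alon and Klartag (2009) gave a spectral approach, and Braverman and Minzer (2020) treated symmetric tiles. We borrow the correlated sampling of smooth densities from this line of work (see also Holenstein, 2007). Translations move every point far, while permutations can move a point arbitrarily little. We handle this with adaptive queries and randomized smoothing (Cohen et al., 2019).

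3) *Symmetry breaking.* The distinguishing number is the least number of colors in a coloring preserved only by the identity (Albertson and Collins, 1996). For a transitive group $G$ of degree $n$, Duyan et al. (2018) proved that it is within a factor $48$ of $|G|^{1/n}$. Theorem 2 is a counterpart for random colorings and arbitrary groups. Like their proof, ours isolates large alternating sections, for which we use a lemma of Babai (2016).

## 3 Limitations of coloring identical attributes

### 3.1 Notations and basic assumptions

Graphs are simple, with node set $V=\{1,\dots,n\}$, adjacency matrix $A$ and attributes $v\in\Omega=[0,1]^{n\times m}$. A permutation $\gamma$ acts by $(v\gamma)_i=v_{\gamma(i)}$.

The *support* of a permutation or group is the set of points it moves. For a permutation group $G$ and $U\subseteq V$, let $G[U]$ be the subgroup of elements supported in $U$, and $G_{(U)}$ the pointwise stabilizer of $U$. Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

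### 3.2 Breaking ties is not enough

CLIP partitions the nodes into groups of identical attributes, and colors each group of size $s$ bijectively with a fixed set of $s$ colors. It runs an MPNN on each colored graph and sums over the nodes. It then takes a coefficient-wise maximum over the colorings and applies a multi-layer perceptron (MLP).

**Proposition 1.** *Consider the compact set of graphs $(v,A)$ with $v\in[0,1]^{6\times m}$ and $A$ either a hexagon or two disjoint triangles. On this set, every CLIP network is at uniform distance at least $1/2$ from $\operatorname{tr}(A^3)/12$, whatever its depth and number of colorings.*

Thus Theorems 3 and 4 of Dasoulas et al. (2019) fail as stated. Their argument treats CLIP as continuous, but its set of colorings jumps at ties. The objection does not concern attributes from a finite set. The following repair is sufficient.

**Proposition 2.** *Fix $n$, and assign equivariantly to each $(v,A)$ a nonempty set of bijective colorings $V\to\{1,\dots,n\}$. With these colorings, CLIP with one message passing step uniformly approximates every continuous invariant function of $(v,A)$.*

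## 4 Optimally stable colorings

### 4.1 Coloring rules

Fix a graph and let $\Gamma$ be its automorphism group. Everything below holds for any permutation group $\Gamma$.

**Definition 1.** A *coloring rule* is a measurable map $c$ from a $\Gamma$-invariant subset of $\Omega$ of full measure to the bijections $V\to\{1,\dots,n\}$, such that $c(v\gamma)=c(v)\circ\gamma$ for all $\gamma\in\Gamma$.

This condition lets the rule extend equivariantly to all relabelings of the graph. Proposition 2 then applies if we use all bijections on the exceptional null set.

Let $\operatorname{fold}(x)$ be the distance from $x$ to $2\mathbb Z$, applied entrywise. It reflects perturbed attributes back into the cube.

**Definition 2.** Let $v$ be uniform on $\Omega$, let $z$ be an independent standard Gaussian matrix, and set $v^\sigma=\operatorname{fold}(v+\sigma z)$. The *instability* of $c$ is
$$\eta_\sigma(c)=\Pr[c(v)\ne c(v^\sigma)].$$

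Outside this event, the network applies the same continuous function to both inputs.

### 4.2 The optimal stability theorem

**Definition 3.** The *palette cost* $\Lambda_m(\Gamma)\geq 0$ is defined by the following minimum over real $q_i\ge1$:
$$\Lambda_m(\Gamma)^2=\min\Big\{\sum_{i\in V}m\big(q_i^{2/m}-1\big)\ :\ \prod_{i\in U}q_i\ge|\Gamma[U]|\ \text{ for all }U\subseteq V\Big\}.$$

The program is convex in the variables $\log q_i$. One may think of $q_i$ as the size of a palette for node $i$. Each set of nodes must have at least as many colorings as symmetries, which is a condition of the type of Slepian and Wolf (1973). Reading $q_i$ colors from an attribute takes a grid of mesh $q_i^{-1/m}$, and the objective charges the inverse square of this mesh.

**Theorem 1.** *There are absolute constants $C_1,C_2>0$ such that, for every $n$, every $\Gamma\le S_n$ and every $m\ge5$:*

*(i) every coloring rule satisfies $\eta_\sigma(c)\ge C_1\min\{1,\sigma\Lambda_m(\Gamma)\}$ for all $\sigma>0$;*

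*(ii) some coloring rule satisfies $\eta_\sigma(c)\le C_2\min\{1,\sigma\Lambda_m(\Gamma)\}$ for all $\sigma>0$.*

The lower bound comes from a logarithmic Sobolev inequality on grids whose mesh varies between nodes (Appendix E). For the upper bound, we query the attributes with noise until the answers rule out every symmetry, and turn this protocol into a rule (Appendix D). Its cost depends on how many symmetries nearly preserve the attributes, which the next result controls.

### 4.3 Symmetries that survive a random coloring

Let $G\le S_n$ and let $q\ge1$ be an integer. Write $\ell(\gamma)$ for $n$ minus the number of cycles of $\gamma$, fixed points included, and set
$$Z(G)=\sum_{\gamma\in G}q^{-\ell(\gamma)},\qquad M(G)=\max_{U\subseteq V}\frac{|G[U]|}{q^{|U|}}.$$
Then $Z(G)$ is the expected order of the stabilizer of a uniformly random $q$-coloring.

**Theorem 2.** *There is an absolute constant $K$ such that $M(G)\le Z(G)\le K^nM(G)$.*

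The elementary bound $\ell(\gamma)\ge|\operatorname{supp}\gamma|/2$ gives the upper estimate only with $q^{|U|/2}$ in place of $q^{|U|}$. That loss would give the wrong exponent in Theorem 1.

## 5 Examples

**Corollary 1.** *Let $m\ge5$.*

*(i) If the graph is vertex-transitive, then $\Lambda_m(\Gamma)^2=nm\,(|\Gamma|^{2/(nm)}-1)$.*

*(ii) If its distinguishing number is $d$, then $\sqrt{\log|\Gamma|}\lesssim\Lambda_m(\Gamma)\lesssim d^{1/m}\sqrt{\log|\Gamma|}$.*

A connected graph of maximum degree $\Delta$ has $d\le\Delta+1$ (Collins and Trenk, 2006). On connected graphs of bounded degree, the best colors therefore tolerate noise up to order $1/\sqrt{\log|\Gamma|}$, and no more. Table 1 gives further cases. For the spider, the optimum is $q_i=|\Gamma|^{1/(n-1)}$ on the legs.

*Table 1: Order of the palette cost for fixed $m\ge5$.*

| Graph on $n$ nodes | $\Lambda_m$ |
|---|---|
| Cycle | $\sqrt{\log n}$ |
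| Hypercube | $\sqrt{\log n\,\log\log n}$ |
| Square rook's graph | $n^{1/4}\sqrt{\log n}$ |
| Complete binary tree | $\sqrt n$ |
| Spider with legs of fixed length $a$ | $n^{1/2+1/(am)}$ |
| $\sqrt n$ disjoint cliques of size $\sqrt n$ | $n^{1/2+1/(2m)}$ |

## 6 Conclusion

Giving all nodes different colors restores the universality of CLIP, and the palette cost measures the instability that this forces. We leave two points open. The optimal rules come from a probabilistic construction, and we do not claim that they are efficiently computable. Our upper bound also needs $m\ge5$, because it sums a geometric series whose ratio we can only bound by $2^{2-m/2}$.

## A Proofs of the statements on CLIP

*Proof of Proposition 1.* When the attributes are distinct, every group is a singleton and all nodes receive the same color. On this dense set, CLIP agrees with a continuous MPNN $F$. If CLIP has error at most $\varepsilon$ there, then $F$ has error at most $\varepsilon$ everywhere, by continuity.

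Both graphs are $2$-regular on six nodes, so $F$ gives them the same value at $v=0$. The targets are $0$ and $1$, hence $\varepsilon\ge1/2$. ∎

*Proof of Proposition 2.* Consider the compact space of triples $(v,A,\mathcal C)$, where $\mathcal C$ is any nonempty set of bijective colorings. On it, the pooled outputs are continuous and stable under concatenation.

We adapt the separation argument of Dasoulas et al. Fix a triple and one of its colorings as a reference. With one-hot colors, each node can receive the indicator vector of its neighbors' colors. Let it output minus the distance from its pair (attribute, indicator vector) to the pair of the reference node of the same color. The maximum over $\mathcal C$ of the sum of these outputs is zero at the reference triple. It is negative at every triple with a non-isomorphic attributed graph. Sufficiently accurate MLPs therefore separate any two such triples.

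Identify the triples that no pooled output separates. The quotient is compact and Hausdorff, and the target descends continuously to it. By the Stone–Weierstrass theorem, the target is a uniform limit of polynomials in pooled outputs. The final MLP approximates these polynomials. ∎

## B Decomposition of the group

From now on $m\ge5$ and $\Gamma\ne1$. For the trivial group, $\Lambda_m=0$ and a constant rule suffices.

We build a decreasing chain of subgroups, starting from $G=\Gamma$. Given $G\ne1$, set $h(U)=\log|G:G_{(U)}|$ for $U\subseteq\operatorname{supp}G$. This is the entropy of $\gamma|_U$ for a uniform $\gamma\in G$, so $h$ is monotone and submodular. We choose a set $U$, an integer $5\le\mu\le m$ and a number $D$ as follows, and then replace $G$ by $G_{(U)}$.

**Light step.** If some nonempty set satisfies $h(U)\le m|U|$, take an inclusion-minimal one.

- If $|U|\ge2$, set $\mu=m$. Minimality gives $h(U)>m(|U|-1)$.
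- If $|U|=1$, set $\mu=\max\{5,\lceil h(U)\rceil\}$. Here $h(U)\ge\log2$.

Set $D=e^\mu$. In both cases $\mu|U|\le8h(U)$.

**Heavy step.** Otherwise, let $\log D>m$ be the minimum of $h(U)/|U|$, and set $\mu=m$. By submodularity, the minimizers are closed under union. Let $U$ be the largest one, as in the principal partition of Fujishige (1980). It is invariant under every permutation that normalizes $G$.

In both kinds of step, for every $B\subseteq U$,
$$\#\{\gamma|_U:\gamma\in G_{(U\setminus B)}\}=e^{h(U)-h(U\setminus B)}\le D^{|B|}.\tag{1}$$

After a heavy step, every $U'\subseteq\operatorname{supp}G\setminus U$ has new entropy $h(U\cup U')-h(U)\ge|U'|\log D$. So all later steps are heavy. Write the heavy steps as $(G_j,U_j,D_j)$ for $1\le j\le J$, where possibly $J=0$. Then $e^m<D_1\le\dots\le D_J$, and
$$\operatorname{supp}G_j=V_j:=\bigcup_{k\ge j}U_k,\qquad |G_j|=\prod_{k\ge j}D_k^{|U_k|}.\tag{2}$$
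By induction on $k\ge j$, the group $G_j$ normalizes $G_k$ and preserves $U_k$.

The values $h(U)$ of all the steps sum to $\log|\Gamma|$. Hence
$$\sum_{\text{all steps}}\mu|U|D^{2/\mu}\lesssim S,\qquad\text{where } S:=\log|\Gamma|+\sum_{j=1}^Jm|U_j|D_j^{2/m}.\tag{3}$$

**Lemma 1.** $S\asymp\Lambda_m(\Gamma)^2$.

*Proof.* The sets $U$ of different steps are disjoint. Set $q_i=D$ on each of them, and $q_i=1$ elsewhere. For $X\subseteq V$, (1) gives $|G[X]:G_{(U)}[X]|\le D^{|X\cap U|}$ at each step. Multiplying along the chain shows that $q$ is feasible. In a light step, $m(e^{2\mu/m}-1)\le(e^2-1)\mu$. Thus $\Lambda_m^2\lesssim S$.

Conversely, let $q$ be feasible. Since $m(q_i^{2/m}-1)\ge2\log q_i$, its value is at least $2\log|\Gamma|$. For $i\in U_j$, convexity gives
$$mq_i^{2/m}\ge mD_j^{2/m}+2D_j^{2/m}(\log q_i-\log D_j).$$
By feasibility and (2), each tail sum $\sum_{k\ge j}\sum_{i\in U_k}(\log q_i-\log D_k)$ is nonnegative. As $D_j$ is nondecreasing, summation by parts shows that the last terms have a nonnegative total. The value of $q$ is therefore also at least $\sum_jm|U_j|(D_j^{2/m}-1)\ge\frac12\sum_jm|U_j|D_j^{2/m}$. ∎

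*Proof of Corollary 1.* (i) For $G=\Gamma$, the largest minimizer of $h(U)/|U|$ is invariant, so it equals $V$. Thus $\log|\Gamma[U]|=h(V)-h(V\setminus U)\le|U|h(V)/n$. The choice $q_i=|\Gamma|^{1/n}$ is feasible, and it is optimal by the AM–GM inequality.

(ii) The elements of $\Gamma[U]$ send a distinguishing coloring to distinct colorings that agree outside $U$. Hence $|\Gamma[U]|\le d^{|U|}$, and (2) gives $D_j\le D_J\le d$. Since $\sum_jm|U_j|\le\log|\Gamma|$, we get $\log|\Gamma|\le S\le(1+d^{2/m})\log|\Gamma|$. ∎

## C Proof of Theorem 2

We use three published facts.

- **(F1)** A primitive group of degree $b$ that does not contain $A_b$ has order less than $4^b$ (Praeger and Saxl, 1980).
- **(F2)** For large $b$, every proper subgroup of $A_b$ of index less than $\binom b2$ is a point stabilizer (Dixon and Mortimer, 1996, Theorem 5.2A).
- **(F3)** Let $H$ be a permutation group of degree $d$ and $\psi:H\to A_b$ a surjective homomorphism, with $b>\max\{8,2+\log_2d\}$. Then the pointwise stabilizer of $\{x:\psi(H_x)=A_b\}$ maps onto $A_b$ (Babai, 2016, Unaffected Stabilizer Theorem).

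In the setting of (F3), $\ker\psi$ cannot be transitive, since the set in question would then contain every point.

Every $\gamma\in G[U]$ has $\ell(\gamma)\le|U|$, so $Z\ge M$. Put
$$R(G)=\log\frac{Z(G)}{M(G)}\ge0,\qquad\Phi(G)=\sum_{\text{orbits }O}\big(|O|-\sqrt{|O|}\big)\le n.$$
We prove $R(G)\le\lambda\Phi(G)$ for a large absolute constant $\lambda$, by induction on $|G|$. The trivial group satisfies this.

**Elementary properties.** Passing to a subgroup of index $s$ divides each of $Z$ and $M$ by a factor in $[1,s]$. It therefore changes $R$ by at most $\log s$. Both $R$ and $\Phi$ are additive over direct products on disjoint sets. Refining the orbits does not increase $\Phi$, and splitting an orbit $O$ into $s\ge2$ equal parts lowers it by
$$\sqrt{|O|}\,(\sqrt s-1)\ge\tfrac14\sqrt{s|O|}\ge s/4.\tag{4}$$

Next, let $L$ act on $a$ points, with $o$ orbits on $q$-colorings. Burnside's lemma gives $Z(L)=|L|o/q^a$. For the wreath product acting on $ab$ points, it gives
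$$Z(L\wr S_b)=\frac{|L|^b\,b!}{q^{ab}}\binom{o+b-1}{b}\le\Big(Z(L)+\frac{b|L|}{q^a}\Big)^b.$$
Also, $M(L\wr S_b)$ is at least $M(L)^b$ and at least $|L|^bb!/q^{ab}\ge(b|L|/(eq^a))^b$. Therefore
$$R(L\wr S_b)\le b\log(e^{R(L)}+e)\le bR(L)+2b.\tag{5}$$

**Induction step.** Let $O$ be a largest orbit of $G\ne1$. Choose a system of $b\ge2$ blocks of $O$ on which $G$ acts primitively. Let $\psi:G\to S_b$ be this action and $N$ its kernel. By (4),
$$\Phi(N)\le\Phi(G)-b/4.\tag{6}$$

Fix a large absolute constant $b_0$. If $b<b_0$ or $\psi(G)\not\supseteq A_b$, then $\log|G:N|\lesssim b$ by (F1). In this case (6) and the induction hypothesis for $N$ finish the proof.

Otherwise, let $G'=\psi^{-1}(A_b)$. By (F2), the number of $N$-orbits inside a $G'$-orbit is $1$, or $b$, or at least $\binom b2$. When it is $b$, the group $A_b$ permutes them in its natural action. Let $Y$ and $X$ be the unions of the $G'$-orbits of the first and second kinds, respectively, and write $|X|=ab$.

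Suppose that the third kind occurs or that $a\ge\log^2b$. Then (4) and the subadditivity of the square root give $\Phi(G)-\Phi(N)\ge\frac14b\log b$. Since $\log|G:N|\le b\log b$, induction again finishes the proof.

We may thus assume that $V=X\sqcup Y$ and $a<\log^2b$. The set $X$ is a union of fibers $F_1,\dots,F_b$ of size $a$, which $G'$ permutes through $\psi$. We have $O\subseteq X$, so every orbit has size at most $b\log^2b$. We show that $G$ is close to a direct product with a wreath product as one factor.

*Step 1: $G'[X]$ maps onto $A_b$.* For a $G'$-orbit $O'\subseteq Y$, the image of $G'_{(O')}$ is normal in $A_b$. If it were trivial, $\psi$ would factor through the action on $O'$ with a transitive kernel, contrary to (F3). So the image is $A_b$. The intersection of two normal subgroups that map onto $A_b$ contains their commutator subgroup, which also maps onto $A_b$. Intersecting over all $O'\subseteq Y$ proves the claim.

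*Step 2: the fibers can be permuted rigidly.* Choose an odd prime $p$ with $a<p\le2a+2$. Lift a $p$-cycle to $G'[X]$ and raise the lift to the power $a!$. The result permutes the same $p$ fibers cyclically and fixes every other point.

Since $b\ge2p-1$, we can take two such elements $\alpha,\beta$ whose supports meet in exactly one fiber $F$. Direct evaluation gives
$$\alpha\beta\alpha^{-1}\beta^{-1}=\prod_{x\in F}(x\ \ \alpha x\ \ \beta x).$$
By conjugation, any three fibers are permuted cyclically by an element of $G'$ of order three that fixes everything else.

Let $b'$ be the largest odd integer not exceeding $b$. Take such elements for the triples $\{1,2,3\},\{1,4,5\},\dots,\{1,b'-1,b'\}$, and use them to identify $F_2,\dots,F_{b'}$ with $F_1$. They generate a group $T\cong A_{b'}$. It acts only on the second factor of $X'=F_1\times\{1,\dots,b'\}$, and it fixes $Y'=V\setminus X'$ pointwise.

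*Step 3: the kernel almost splits.* Each $\nu\in N$ acts on $X'$ through components $\nu_1,\dots,\nu_{b'}\in\operatorname{Sym}(F_1)$, and conjugation by $T$ permutes these components. Let $L$ be generated by all $\nu_i^{-1}\nu_j$ with $\nu\in N$, and put $N_0=N[X']\cap L^{b'}$. The group $T$ normalizes $N_0$.

Fix $k\ge3$. As $T$ is $2$-transitive on the indices, every generator of $L$ has the form $\nu_k^{-1}\nu_1$. Let $\tau\in T$ be the $3$-cycle on $\{1,2,k\}$ that sends $1$ to $k$. Then $\nu^{-1}\tau\nu\tau^{-1}$ lies in $N_0$, has component $\nu_k^{-1}\nu_1$ at $k$, and is trivial outside $\{1,2,k\}$. So $N_0$ projects onto the last $b'-2$ factors of $L^{b'}$, and $|N_0|\ge|L|^{b'-2}$.

It follows that $N_0T$ has index at most $2(a!)^2$ in $L\wr S_{b'}$. Moreover, the restriction of $N$ to $X'$ has order at most $a!\,|L|^{b'-1}$ and kernel $N[Y']$. Hence $N_0T\times N[Y']$ has index at most $2b(a!)^2$ in $G$.

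*Step 4: conclusion.* Regard $N[Y']$ as acting on $Y'$. Both it and $L$ have smaller order than $G$. By (5) and induction, for large $b_0$,
$$R(G)\le\log\big(4b(a!)^4\big)+2b+b'R(L)+R(N[Y'])\le3b+\lambda\,\Phi\big(L^{b'}\times N[Y']\big).$$
The $N$-orbits in $X$ are the intersections of fibers with $G'$-orbits, and the identifications of Step 2 preserve $G'$-orbits. So the orbits of $L^{b'}\times N[Y']$ refine those of $N$. By (6), the right side is at most $3b+\lambda\Phi(G)-\lambda b/4$. This is at most $\lambda\Phi(G)$ when $\lambda\ge12$. Take $K=e^\lambda$. ∎

## D Proof of the upper bound

Let $x$ be uniform on the torus $(\mathbb R/2\mathbb Z)^{n\times m}$. Then $(v,v^\sigma)$ has the law of $(\operatorname{fold}(x),\operatorname{fold}(x+\sigma z))$, and $x+\sigma z$ is uniform and independent of $z$. With the continuity of translations in $L^1$, this gives, for every rule,
$$\eta_{\sigma+\sigma'}\le\eta_\sigma+\eta_{\sigma'},\qquad\lim_{\sigma\to0}\eta_\sigma=0.\tag{7}$$

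### D.1 From queries to rules

Let $\varphi(t)=\cos^2(\pi t/2)$ on $(-1,1)$, and zero elsewhere. This is a $C^1$ probability density. Its score $\varphi'/\varphi$ has mean zero and variance $\pi^2$.

A *protocol* examines an input $u\in\Omega$ in rounds. As a Borel function of the previous answers, it either halts or chooses a $C^1$ function $F:\mathbb R^{n\times m}\to\mathbb R$. It then pays $\sup|\nabla F|^2$ and receives $F(u)+\xi$, where $\xi\sim\varphi$ is fresh.

A transcript is *compatible* with $u$ if every answer is at distance less than $1$ from the corresponding $F(u)$. The protocol is *sound* if no complete transcript is compatible with both $u$ and $u\gamma$, for any $u$ and any $\gamma\in\Gamma\setminus\{1\}$.

**Lemma 2.** *Suppose that a sound protocol halts almost surely on a uniform input, with expected cost at most $Q$. Then some rule has $\eta_\sigma\lesssim\sigma\sqrt Q$ for all $\sigma$.*

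*Proof.* Give the set $\mathcal Y$ of complete transcripts the Lebesgue measure in each length, and put $P(u,y)=\prod_t\varphi(y_t-F_t(u))$. This is $C^1$ in $u$, and is a probability density in $y$ for almost every $u$.

For fixed $u$, the terms of $\nabla_u\log P=-\sum_t(\varphi'/\varphi)(\xi_t)\nabla F_t(u)$ are martingale differences. Orthogonality, Fatou's lemma and Cauchy–Schwarz give $\mathbb E_u\int|\nabla_uP|\,dy\le\pi\sqrt Q$. At each time $t$, the path $\operatorname{fold}(x+tz)$ has a uniform position and an independent standard Gaussian velocity. Integrating along it gives
$$\mathbb E\,\|P(v,\cdot)-P(v^\sigma,\cdot)\|_1\le\pi\sigma\sqrt Q.\tag{8}$$

Consider the region
$$\mathcal R(v)=\Big\{(y,s):0<s<|\Gamma|^{-1}\sum_{\gamma\in\Gamma}P(v\gamma,y)\Big\}.$$
It depends only on the orbit of $v$, and has measure one for almost every $v$. Draw a unit Poisson process of points $(y,s,t)\in\mathcal Y\times\mathbb R_+\times\mathbb R_+$. Given $v$, select the point of least $t$ with $(y,s)\in\mathcal R(v)$. By soundness, exactly one $\gamma$ has $P(v\gamma,y)>0$. Set $c(v)=\gamma^{-1}$. Replacing $v$ by $v\tau$, with $\tau\in\Gamma$, replaces $\gamma$ by $\tau^{-1}\gamma$. So $c$ is almost surely a coloring rule.

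For two inputs $v,v'$, let $\delta$ be the average over $\gamma$ of $\frac12\|P(v\gamma,\cdot)-P(v'\gamma,\cdot)\|_1$. The part of $\mathcal R(v)\cap\mathcal R(v')$ on which both inputs give the same $\gamma$ has measure $1-\delta$. The union of the two regions has measure at most $1+\delta$, and the first Poisson point over it is uniform in it. Hence $\Pr[c(v)\ne c(v')]\le2\delta$.

By (8), the mean of $\eta_\sigma(c)$ over the process is at most $\pi\sigma\sqrt Q$. By Fatou's lemma, some realization satisfies $\liminf_jj\,\eta_{1/j}\le\pi\sqrt Q$. By (7), this realization has $\eta_\sigma\le\pi\sigma\sqrt Q$ for all $\sigma$. ∎

### D.2 Certifying one step of the chain

Fix a step $(G,U,\mu,D)$ of Appendix B. Let $\|\cdot\|$ be the maximum norm on the first $\mu$ coordinates of an attribute. Define
$$W(u,r)=\max\big\{\#\{i\in U:\gamma(i)\ne i\}\ :\ \gamma\in G,\ \|u_{\gamma(i)}-u_i\|\le r\text{ for all }i\in U\big\}.$$

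**Lemma 3.** *There is $r_0\asymp D^{-1/\mu}$ such that $\mathbb EW(u,r)\le3|U|(r/r_0)^{5/2}$ for uniform $u$ and all $r\le r_0$.*

*Proof.* Let $\epsilon=(2r)^\mu$. For a restriction $\tau=\gamma|_U$, let $B$ be the set of nodes of $U$ that it moves. A spanning forest of the edges $\{i,\tau(i)\}$, $i\in B$, has $\ell\ge|B|/2$ edges. Removing leaves one at a time shows that all these edges have length at most $r$ with probability at most $\epsilon^\ell$.

We claim that, for each $B$, these probabilities sum to at most $\theta^{|B|}$, where $\theta=(r/r_0)^{\mu/2}$.

In a light step, take $r_0=1/(2e^2)$. By (1), the sum is at most $(e^\mu\sqrt\epsilon)^{|B|}=\theta^{|B|}$.

In a heavy step, take $r_0=D^{-1/m}/(4K^2)$ and $q=\lceil D\rceil$, so that $q\epsilon\le1$. Here $G$ induces a permutation group $H$ on $U$, and $\ell=\ell(\tau)$. By (1), $M(H[B])=1$. Theorem 2, applied to $H[B]$ acting on $B$, bounds the sum by
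$$(q\epsilon)^{|B|/2}Z(H[B])\le\big(K\sqrt{q\epsilon}\big)^{|B|}\le\theta^{|B|}.$$

The claim gives $\mathbb E2^W\le\sum_{B\subseteq U}(2\theta)^{|B|}=(1+2\theta)^{|U|}$. By Jensen's inequality, $\mathbb EW\le3|U|\theta$. Finally, $\theta\le(r/r_0)^{5/2}$ because $\mu\ge5$. ∎

Lemma 3 says that each approximate symmetry moves few nodes. Different ones may move different nodes, so it does not directly identify nodes that they all fix. We obtain such nodes by also querying a smoothed vote.

**Lemma 4.** *There is a protocol that halts almost surely on a uniform input, with expected cost $\lesssim\mu|U|D^{2/\mu}$, and has the following property. If $\gamma\in G$ and a complete transcript is compatible with $u$ and $u\gamma$, then $\gamma\in G_{(U)}$.*

*Proof.* Start with $I_0=U$, and halt when $I_t$ is empty. Stage $t$ uses $r=2^{-t}r_0/4$ and $H_t=G_{(U\setminus I_t)}$.

1. Query $u_{ik}/r$ for $i\in I_t$ and $k\le\mu$. Rescaling the answers gives vectors $y_i$ with $\|y_i-u_i\|<r$.
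2. For $x\in\mathbb R^{n\times m}$, define
$$\mathcal L(x)=\{\tau\in H_t:\|x_{\tau(i)}-y_i\|<2r\text{ for all }i\in I_t\}.$$
Let $p_{ij}(x)$ be the fraction of $\tau\in\mathcal L(x)$ with $\tau(i)=j$, or zero if $\mathcal L(x)$ is empty. Put $w_{ij}(x)=\mathbb E\,p_{ij}(x+r\zeta)$, where $\zeta$ has independent entries of density $\varphi$.
3. Query $10w_{ii}(u)$ for $i\in I_t$. Let $I_{t+1}$ consist of the nodes whose answer is at most $6$.

*Correctness.* For $\gamma\in H_t$ we have $\mathcal L(x\gamma)=\gamma^{-1}\mathcal L(x)$, and so $w_{ii}(u\gamma)=w_{i,\gamma(i)}(u)$. Suppose that the transcript is compatible with $u$ and $u\gamma$, and that $i\in I_t\setminus I_{t+1}$. Then both $w_{ii}(u)$ and $w_{i,\gamma(i)}(u)$ exceed $1/2$. Since $\sum_jw_{ij}(u)\le1$, we get $\gamma(i)=i$. Thus $\gamma\in H_{t+1}$, and the stated property follows by induction.

*Progress.* The list $\mathcal L(u+r\zeta)$ always contains the identity. Each of its members fixes $U\setminus I_t$ and satisfies $\|u_{\tau(i)}-u_i\|<4r$ on $I_t$. Therefore
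$$\sum_{i\in I_t}\big(1-w_{ii}(u)\big)\le W(u,4r).$$
A node remains only if $w_{ii}(u)<0.7$. Lemma 3 now gives $\mathbb E|I_{t+1}|\le10|U|2^{-5t/2}$. In particular, the protocol halts almost surely.

*Cost.* Each $w_{ij}$ is the convolution of a bounded function with a compactly supported $C^1$ density, so it is $C^1$. For a unit vector $e$, Cauchy–Schwarz gives
$$|\partial_ew_{ij}(x)|=\frac1r\Big|\mathbb E\Big[p_{ij}(x+r\zeta)\sum_ke_k\frac{\varphi'}{\varphi}(\zeta_k)\Big]\Big|\le\frac\pi r.$$
Stage $t$ thus costs at most $(\mu+100\pi^2)|I_t|/r^2$. The expected total is
$$\lesssim\mu|U|r_0^{-2}\sum_{t\ge0}4^t2^{-5t/2}\lesssim\mu|U|D^{2/\mu}.\qquad∎$$

*Proof of Theorem 1(ii).* Run the protocols of Lemma 4 for all the steps of the chain, in order and on the same input. The chain ends at the trivial group, so the combined protocol is sound. By (3), its expected cost is $\lesssim S$. Apply Lemmas 2 and 1, together with $\eta_\sigma\le1$. ∎

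## E Proof of the lower bound

Fix a rule $c$ and $\sigma>0$, and write $\eta=\eta_\sigma(c)$. For each bijection $\kappa$, let $f_\kappa$ be the indicator of $\{c=\kappa\}$, and let $g_\kappa(v)=\mathbb E_zf_\kappa(v^\sigma)$. Set $\mathcal E_i=\sum_\kappa\mathbb E|\nabla_ig_\kappa|^2$, where $\nabla_i$ is the gradient in the attribute of node $i$.

Lift these functions to the torus. The smoothing multiplies the Fourier coefficient at frequency $\omega$ by $e^{-s}$, where $s=\sigma^2|\omega|^2/2$. Also, $\eta=\sum_{\kappa,\omega}|\hat f_\kappa(\omega)|^2(1-e^{-s})$. Since $se^{-2s}\le1-e^{-s}$, we get
$$\sum_i\mathcal E_i\le\frac{2\eta}{\sigma^2},\qquad\sum_\kappa\mathbb E(g_\kappa-f_\kappa)^2\le\eta.\tag{9}$$

**Lemma 5.** *Assume $\eta\le1/16$. Let $G\le\Gamma[X]$, and let $(b_i)_{i\in X}$ be positive integers that are constant on the orbits of $G$. If $t:=\log|G|-m\sum_{i\in X}\log b_i\ge\log2$, then $\sum_{i\in X}b_i^{-2}\mathcal E_i\ge t/8$.*

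*Proof.* Cut the attribute cube of each $i\in X$ into $b_i^m$ equal cubes. The group $G$ permutes the resulting product boxes, so each box has a stabilizer of order at least $e^t$. Condition on the box and on the attributes outside $X$. The stabilizer preserves the conditional law and sends $\{c=\kappa\}$ to pairwise disjoint events. So this event has conditional probability at most $e^{-t}$.

The uniform measure on a unit cube of any dimension satisfies $\operatorname{Ent}(g^2)\le\mathbb E|\nabla g|^2$. This follows from the Gaussian inequality of Gross (1975), by applying the Gaussian distribution function to each coordinate. Moreover, $\operatorname{Ent}(g^2)\ge\mathbb E[g^2\chi]$ whenever $\mathbb Ee^\chi\le1$.

Take $\chi=t/2$ on $\{c=\kappa\}$ and $\chi=-2t$ elsewhere. This is allowed because $e^{-t/2}+e^{-2t}<1$. After rescaling the box, we obtain, with conditional expectations,
$$\sum_{i\in X}b_i^{-2}\,\mathbb E|\nabla_ig_\kappa|^2\ge\frac t2\,\mathbb E\big[g_\kappa^2f_\kappa-4g_\kappa^2(1-f_\kappa)\big]\ge\frac t2\,\mathbb E\Big[\frac{f_\kappa}2-4(g_\kappa-f_\kappa)^2\Big].$$
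The last step uses $g^2\ge\frac12-(g-1)^2$. Sum over $\kappa$ and remove the conditioning. By (9), the right side becomes at least $\frac t2(\frac12-4\eta)\ge t/8$. ∎

*Proof of Theorem 1(i).* Suppose first that $\eta\le1/16$. Lemma 5 with $G=\Gamma$, $X=V$ and $b_i=1$ gives $\sum_i\mathcal E_i\ge\frac18\log|\Gamma|$.

Next, put $\beta_k=\lfloor D_k^{1/m}/\sqrt e\rfloor$ for each heavy step, and $\beta_0=0$. The sequence is nondecreasing, and $\beta_k\asymp D_k^{1/m}$ for $k\ge1$ because $D_k>e^m$. Apply Lemma 5 to $G_j$ and $V_j$, with $b_i=\beta_k$ on $U_k$. This is allowed because $G_j$ preserves each $U_k$, and (2) gives $t\ge m|V_j|/2$. Hence
$$\sum_{k\ge j}\beta_k^{-2}\sum_{i\in U_k}\mathcal E_i\ge\frac m{16}\sum_{k\ge j}|U_k|.$$
Multiplying by $\beta_j^2-\beta_{j-1}^2$ and summing over $j$ gives $\sum_i\mathcal E_i\ge\frac m{16}\sum_k\beta_k^2|U_k|$.

Together, the two estimates give $\sum_i\mathcal E_i\gtrsim S$. By (9), and including the case $\eta>1/16$, we have $\eta_\sigma\gtrsim\min\{1,\sigma^2S\}$ for every $\sigma$.

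If $\sigma\sqrt S<1$, take $j=\lceil1/(\sigma\sqrt S)\rceil$. Then (7) gives $1\lesssim\eta_{j\sigma}\le j\eta_\sigma$. Thus $\eta_\sigma\gtrsim\min\{1,\sigma\sqrt S\}$ for every $\sigma$, and Lemma 1 completes the proof. ∎
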